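# Sharp Bounds on Statistical Sufficiency for Classes in Empirical $L_2$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the classes of $[0,1]$-valued functions whose parametric Pollard dimension at scale $t$ is at most $\gamma t^{-p}$. We determine, up to constants depending only on $p$, how many linear empirical functionals are needed in the worst case to identify a member of such a class within squared $L_2$ error $\varepsilon$. The answer is $\gamma\varepsilon^{-p/2}$ if $p\neq2$ and $\gamma\varepsilon^{-1}(\log\log\frac1\varepsilon)^2$ if $p=2$. We also find the exact order in every empirical $L_2$ space, and the exact order of the smallest sample that can support the functionals. A single random scheme attains the optimal number of functionals and the optimal sample size together.

## 1 Introduction

In an exponential family, a few empirical means retain everything a sample says about the parameter. Mendelson and Tishby [12] asked for an approximate counterpart in learning theory: how many linear combinations of the values of a function determine it, up to a small error, within a given class? We answer this question for the classes they studied, those of polynomial parametric Pollard dimension.

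We first fix notation. The letter $\mu$ denotes a probability measure on a space $\Omega$, $\delta_\omega$ is evaluation at $\omega$, and $\mu_n=\frac1n\sum_{i\le n}\delta_{\omega_i}$ is an empirical measure. When sampling from $\mu$ we make the customary assumption that suprema over the class are measurable, as they are for countable classes. Positive absolute constants are written $c,C$, and those depending only on $p$ are written $c_p,C_p$. Their values may change from line to line. The relation $a\asymp_p b$ means $c_pb\le a\le C_pb$.

**Definition 1.1** ([12]) *An empirical functional is a finite linear combination of evaluations. Empirical functionals $S_1,\dots,S_m$ are $\varepsilon$-sufficient for $\mathcal F$ in $L_2(\mu)$ if any $f,g\in\mathcal F$ on which they all agree satisfy $\|f-g\|^2_{L_2(\mu)}<\varepsilon$. The least such $m$ is $S_{\mathcal F,\mu}(\varepsilon)$. The least total number of points on which an $\varepsilon$-sufficient family can be supported is $N_{\mathcal F,\mu}(\varepsilon)$.*

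**Definition 1.2** *For $p>0$ and $\gamma\ge1$, let $\mathcal C(p,\gamma)$ consist of the classes $\mathcal F$ of functions into $[0,1]$ with $P_t(\mathcal F)\le\gamma t^{-p}$ for all $t>0$. Here $P_t$ is the parametric Pollard dimension, recalled in Section 2.*

There are thus two quantities to estimate, the number of statistics and the size of their support. The main result of [12] (Theorem 4.2 and Corollary 4.4 there) bounds the first by the second column of the table below, using a support of size $O(\varepsilon^{-p-2}\log^3\frac1\varepsilon)$ for fixed $\gamma$. We show that the worst cases over $\mathcal C(p,\gamma)$ have the exact orders $\gamma s_p(\varepsilon)$ and $\gamma n_p(\varepsilon)$, where $s_p$ and $n_p$ are defined by the last two columns.

| | bound on $S_{\mathcal F,\mu}(\varepsilon)$ in [12] | $s_p(\varepsilon)$ | $n_p(\varepsilon)$ |
|---|---|---|---|
| $p<2$ | $\gamma\varepsilon^{-1}\log^2\frac\gamma\varepsilon$ | $\varepsilon^{-p/2}$ | $\varepsilon^{-1}\log\frac1\varepsilon$ |
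| $p=2$ | $\gamma\varepsilon^{-1}\log^4\frac\gamma\varepsilon$ | $\varepsilon^{-1}(\log\log\frac1\varepsilon)^2$ | $\varepsilon^{-1}\log^2\frac1\varepsilon$ |
| $p>2$ | $\gamma\varepsilon^{-1-p+4/p}\log^5\frac\gamma\varepsilon$ | $\varepsilon^{-p/2}$ | $\varepsilon^{-p/2}$ |

Part of this improvement can be drawn from later work. The entropy theorem of Rudelson and Vershynin [14], combined with Gordon's theorem [7], gives the upper bound $\gamma\varepsilon^{-p/2}$ for $p<2$, and we do not claim that bound as new. The optimistic rates of Srebro, Sridharan and Tewari [16] give the support size up to powers of $\log(\gamma/\varepsilon)$. Used with [7, 14], they would give the number of statistics up to such powers for $p>2$, and an upper bound with the factor $(\log\log\frac\gamma\varepsilon)^2$ for $p=2$, although we have not seen this recorded. The only earlier lower bound on the number of statistics that we know of is the elementary $c_p\gamma\varepsilon^{-p/2}$ given by a cube.

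Our main contribution is the lower bound at $p=2$. The iterated logarithm is necessary for *every* choice of functionals, even one made with full knowledge of the class and the measure. Consequently, the bound $S_{\mathcal F,\mu}(\varepsilon)\le C_p\gamma\varepsilon^{-p/2}$ holds throughout $\mathcal C(p,\gamma)$ if and only if $p\ne2$. We also remove all superfluous logarithms from the upper bounds and prove that the support sizes are optimal.

As in [12], we treat empirical spaces $L_2(\mu_n)$ first (Theorem 4.4) and general spaces $L_2(\mu)$ second (Theorem 4.5).

## 2 Theoretical Background

**Definition 2.1** *A finite set $\sigma\subset\Omega$ is $t$-shattered by $\mathcal F$ if there is $s:\sigma\to\mathbb R$ such that, for each $I\subset\sigma$, some $f\in\mathcal F$ satisfies $f\ge s+t/2$ on $I$ and $f\le s-t/2$ on $\sigma\setminus I$. The supremum of the sizes of such sets is $P_t(\mathcal F)$.*

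This parameter is now usually called the fat-shattering dimension. The special role of the exponent $p=2$ for Rademacher averages was studied by Mendelson [11].

Let $\mathcal N(t,\mathcal F,L_2(\nu))$ be the covering number at radius $t$. The following theorem is due to Rudelson and Vershynin ([14], Theorem 1.3).

**Theorem 2.2** *Suppose that a class $\mathcal G$ of real functions satisfies $P_{at}(\mathcal G)\le\frac12P_t(\mathcal G)$ for some $a>1$ and all $t>0$. Then $\log\mathcal N(t,\mathcal G,L_2(\nu))\le C(a)P_{ct}(\mathcal G)$ for all $t>0$ and all finitely supported probability measures $\nu$.*

We apply it to the difference class $\mathcal H=\mathcal F-\mathcal F$. Let $d(t)$ be the largest size of a set $\sigma$ such that, for each $I\subset\sigma$, some $h\in\mathcal H$ satisfies $|h|\ge t$ on $I$ and $|h|\le t/2$ on $\sigma\setminus I$.

**Corollary 2.3** *If $\mathcal F\in\mathcal C(p,\gamma)$, there is $\Gamma=C_p\gamma\ge\gamma$ such that, for all $t>0$ and all finitely supported $\nu$,*
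$$\log\mathcal N(t,\mathcal H,L_2(\nu))\le\Gamma t^{-p},\qquad d(t)\le\Gamma t^{-p}.$$

**Proof:** Let $\mathcal G$ consist of all extensions of members of $\mathcal F$ to the disjoint union $\Omega\sqcup\mathbb N$ whose value at $k\ge1$ lies in $[0,(\gamma/k)^{1/p}]$. Then $P_t(\mathcal G)=P_t(\mathcal F)+\lfloor\gamma t^{-p}\rfloor$ lies between $\lfloor\gamma t^{-p}\rfloor$ and $2\lfloor\gamma t^{-p}\rfloor$. Hence Theorem 2.2 applies with $a=4^{1/p}$. The first claim follows because $\mathcal N(2t,\mathcal H)\le\mathcal N(t,\mathcal F)^2$.

A set of size $d$ has at least $e^{d/8}$ subsets at mutual Hamming distance at least $d/4$. For a set $\sigma$ as in the definition of $d(t)$, the corresponding functions are $t/4$-separated in $L_2$ of the uniform measure on $\sigma$. This gives the second claim after enlarging $C_p$. ∎

For $U\subset S^{n-1}$, put $\ell_*(U)=\mathbb E\sup_{x\in U}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Dudley's bound [6], with the chaining stopped at scale $a\in[0,2]$, reads
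$$\ell_*(U)\le C\Big(a\sqrt n+\int_a^2\sqrt{\log\mathcal N(s,U,\ell_2^n)}\,ds\Big).\tag{2.1}$$

To handle arbitrary subspaces in the lower bound, we use a reweighting result of Cohen, Lee, Musco, Musco, Peng and Sidford ([5], Lemma 1).

**Theorem 2.4** *Let $A$ be an $n\times m$ matrix and $\alpha>0$. There is a diagonal matrix $W$ with diagonal entries in $[0,1]$, at most $m/\alpha$ of them different from $1$, such that the orthogonal projection $Q$ onto the column space of $WA$ satisfies $Q_{ii}\le\alpha$ for all $i$.*

Our upper bounds keep the scheme of [12]: draw a sample, then take Gaussian combinations of the evaluations. At $p=2$, a sample of size $n\approx\gamma\varepsilon^{-1}\log^2\frac1\varepsilon$ suffices. Only about $\log(n\varepsilon/\gamma)\approx\log\log\frac1\varepsilon$ dyadic scales then contribute to (2.1).

For the lower bound, we show that the contributions of $L$ such scales really do add up, whatever the functionals are. At each scale, a small finite set of vectors can reproduce the statistics of any sufficiently flat unit vector. Together, $L$ of these sets cancel the statistics of a large spiky vector. Hiding a sparse signal behind dense noise is familiar from the failure of $\ell_2$ instance optimality [4]. The difficulty here is to do so within the permitted dimension at every scale.

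## 3 Norm and section estimates in $L_2(\mu_n)$

This section states the three estimates on which the results rest. Their proofs are in Section 5.

The first compares the norms of $L_2(\mu)$ and $L_2(\mu_n)$. Two-sided additive approximation, which is used in [12], is more costly (see [1] for its sharp form). A one-sided multiplicative comparison, in the spirit of [16], is enough for us.

**Theorem 3.1** *For every $p>0$ there are $A_p,\varepsilon_p>0$ with the following property. Let $\mathcal F\in\mathcal C(p,\gamma)$ and $0<\varepsilon\le\varepsilon_p$, and draw $n=\lceil A_p\gamma n_p(\varepsilon)\rceil$ independent points from $\mu$. With probability at least $1-\frac12e^{-\gamma}$, every $h\in\mathcal H$ satisfies*
$$\|h\|^2_{L_2(\mu)}\le640\|h\|^2_{L_2(\mu_n)}+\varepsilon/2.$$

The second is the central one. We regard $\mathbb R^n$ as the space of functions on $[n]=\{1,\dots,n\}$ and write $\|x\|^2=\frac1n\sum_ix_i^2$. To an integer $L$ we attach the numbers
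$$K=2^{6L},\qquad R=L^2K,\qquad M=32^R.\tag{3.1}$$

**Theorem 3.2** *There are absolute constants $L_0,C_0\ge1$ such that, for $L\ge L_0$ and $n\ge M^2$, there is a set $H\subset[-2M,2M]^n$ containing $0$ with the following properties.*

1. *$P_t(H)\le C_0n/t^2$ for all $t>0$.*
2. *Every subspace of $\mathbb R^n$ of codimension at most $n/K$ contains some $h\in H$ with $\|h\|\ge\sqrt R/1000$.*

The third is used for the support size. It is a version of the random construction of Komlós, Pach and Woeginger [10], stated uniformly in the dimension.

**Lemma 3.3** *Let $d\ge32$ and $n\ge32d$ be integers. There is a family $\mathcal A(n,d)$ of subsets of $[n]$ which contains $\emptyset$ and has VC dimension less than $d$, such that every set of at least $n/2$ points contains a member of size at least $\frac d{24}\log\frac nd$.*

## 4 Application of the estimates

Given points $\omega_1,\dots,\omega_n$, *Gaussian statistics* are the functionals $S_i=\sum_{j\le n}g_{ij}\delta_{\omega_j}$, $1\le i\le m$, with independent standard Gaussian coefficients. Their analysis goes back to Pajor and Tomczak-Jaegermann [13]. We use the following form, due to Gordon [7].

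**Theorem 4.1** *If $U\subset S^{n-1}$, $0<\delta<1$ and $m\ge C(\ell_*(U)^2+\log\frac2\delta)$, then the kernel of the $m\times n$ matrix $(g_{ij})$ misses $U$ with probability at least $1-\delta$.*

**Lemma 4.2** *Let $\mathcal F\in\mathcal C(p,\gamma)$ with $p\le2$, let $\mu_n$ be an empirical measure, and let $r>0$. Suppose that*
$$m\ge C\log\frac2\delta+\begin{cases}C_p\gamma r^{-p}&\text{if }p<2,\\ C\gamma r^{-2}\log^2(e+nr^2/\gamma)&\text{if }p=2.\end{cases}$$
*Then $m$ Gaussian statistics are $r^2$-sufficient in $L_2(\mu_n)$ with probability at least $1-\delta$.*

**Proof:** Identify $h\in\mathcal H$ with the vector $n^{-1/2}(h(\omega_j))_j\in\ell_2^n$. Let $U$ be the radial projection onto the sphere of those vectors whose length is at least $r$. It suffices that the kernel miss $U$.

The projection is $1/r$-Lipschitz on these vectors, so Corollary 2.3 gives $\log\mathcal N(s,U,\ell_2^n)\le C_p\gamma(rs)^{-p}$. For $p<2$, inequality (2.1) with $a=0$ gives $\ell_*(U)^2\le C_p\gamma r^{-p}$. For $p=2$, the choice $a=\min\{1,\sqrt{\gamma/(nr^2)}\}$ gives $\ell_*(U)\le C\sqrt\gamma\,r^{-1}\log(e+nr^2/\gamma)$. Now apply Theorem 4.1. ∎

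**Lemma 4.3** *In the setting of Theorem 3.1, $m=\lceil C_p\gamma s_p(\varepsilon)\rceil$ Gaussian statistics on the random sample are $\varepsilon$-sufficient in $L_2(\mu)$ with probability at least $1-e^{-\gamma}$.*

**Proof:** By Theorem 3.1, it suffices that they be $\varepsilon/1280$-sufficient in $L_2(\mu_n)$ with conditional probability at least $1-\frac12e^{-\gamma}$. For $p\le2$ this is Lemma 4.2 with $r^2=\varepsilon/1280$, where for $p=2$ we use $nr^2/\gamma\le C\log^2\frac1\varepsilon$. For $p>2$, a large $C_p$ gives $m\ge n$, and then $(g_{ij})$ is almost surely injective. ∎

### 4.1 Optimal sufficient statistics

We begin with empirical spaces. From now on $\varepsilon_p$ is a sufficiently small constant depending only on $p$.

**Theorem 4.4** *Let $p>0$, $\gamma\ge1$, $n\ge1$ and $0<\varepsilon\le\varepsilon_p$, and put $\Lambda=\min\{n\varepsilon/\gamma,\ \log\frac1\varepsilon\}$. Then*
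$$\sup_{\mathcal F\in\mathcal C(p,\gamma),\ \mu_n}S_{\mathcal F,\mu_n}(\varepsilon)\ \asymp_p\ \begin{cases}\min\{n,\ \gamma\varepsilon^{-p/2}\}&\text{if }p\ne2,\\[2pt] \min\{n,\ \gamma\varepsilon^{-1}\log^2(e+\Lambda)\}&\text{if }p=2.\end{cases}$$

**Proof:** For the upper bound, take the best of three choices: the $n$ evaluations, Lemma 4.3 with $\mu=\mu_n$, and, if $p=2$, Lemma 4.2 with $r^2=\varepsilon$.

For the lower bounds, note that a class on $k\le n$ points can be transferred to $n$ points. Repeat each point $\lfloor n/k\rfloor$ times and let all functions equal $1/2$ elsewhere. This preserves $P_t$, and it decreases squared distances for the uniform measure by a factor of at most $2$.

Let $a=2\sqrt\varepsilon\le1/2$ and $k=\min\{n,\lfloor\gamma(2a)^{-p}\rfloor\}$. The cube $\frac12+[-a,a]^k$ belongs to $\mathcal C(p,\gamma)$. If $E$ is the kernel of at most $k/2$ functionals, an extreme point $h$ of $E\cap[-a,a]^k$ has at least $k/2$ coordinates equal to $\pm a$. Thus $\|h\|^2\ge2\varepsilon$, while $\frac12+h$ and $\frac12$ have the same statistics. After the transfer we get $S_{\mathcal F,\mu_n}(\varepsilon)>k/2$. This settles $p\ne2$, and also $p=2$ when $\Lambda$ is at most an absolute constant.

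Suppose now that $p=2$ and that $\Lambda$ exceeds a large absolute constant. Take $L=\lfloor\frac18\log_2\Lambda\rfloor$ in (3.1), so that $R\le2^{7L}\le\Lambda^{7/8}$. Set
$$k=\Big\lfloor\frac{\gamma R}{2\cdot10^6C_0\,\varepsilon}\Big\rfloor,\qquad\lambda=\Big(\frac{\gamma}{C_0k}\Big)^{1/2}.$$
Then $\gamma/\varepsilon\le k\le n$. Since $R\le\log^{7/8}\frac1\varepsilon$, we have $16M^2\le1/\varepsilon$. Hence $k\ge16\gamma M^2$ and $2M\lambda\le1/2$.

Let $H\subset\mathbb R^k$ be given by Theorem 3.2, and put $\mathcal F=\frac12+\lambda H$. Its members take values in $[0,1]$, and $P_t(\mathcal F)\le C_0k\lambda^2t^{-2}=\gamma t^{-2}$. Any family of at most $k/K$ functionals annihilates some $h\in H$ with
$$\|\lambda h\|^2\ge\frac{\gamma R}{10^6C_0k}\ge2\varepsilon.$$
After the transfer, $S_{\mathcal F,\mu_n}(\varepsilon)>k/K\ge c\gamma L^2/\varepsilon$. ∎

For general measures we determine both quantities.

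**Theorem 4.5** *Let $p>0$, $\gamma\ge1$ and $0<\varepsilon\le\varepsilon_p$. With suprema taken over $\mathcal F\in\mathcal C(p,\gamma)$ and probability measures $\mu$,*
$$\sup S_{\mathcal F,\mu}(\varepsilon)\asymp_p\begin{cases}\gamma\varepsilon^{-p/2}&\text{if }p\ne2,\\ \gamma\varepsilon^{-1}(\log\log\frac1\varepsilon)^2&\text{if }p=2,\end{cases}$$
$$\sup N_{\mathcal F,\mu}(\varepsilon)\asymp_p\begin{cases}\gamma\varepsilon^{-1}\log\frac1\varepsilon&\text{if }p<2,\\ \gamma\varepsilon^{-1}\log^2\frac1\varepsilon&\text{if }p=2,\\ \gamma\varepsilon^{-p/2}&\text{if }p>2.\end{cases}$$
*Gaussian statistics on an independent sample from $\mu$ attain both upper bounds simultaneously, with probability at least $1-e^{-\gamma}$.*

**Proof:** The upper bounds are Lemma 4.3. The lower bound on $S$ is Theorem 4.4 with $n$ large. Since $N\ge S$, it also gives the lower bound on $N$ for $p>2$. In the remaining cases we construct a class containing $0$ in which, for each small support, some $f$ with $\|f\|^2_{L_2(\mu)}\ge\varepsilon$ vanishes on that support. The measure $\mu$ will be uniform.

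Let $p<2$. Put $d=32\lceil\gamma\rceil$, $a=64^{-1/p}$ and $n=\lfloor\frac12a^2\gamma\varepsilon^{-1}\log\frac1\varepsilon\rfloor$. Since $d\le\gamma a^{-p}$, the class $\{a1_A:A\in\mathcal A(n,d)\}$ belongs to $\mathcal C(p,\gamma)$. For small $\varepsilon$ we have $n/d\ge\varepsilon^{-1/2}\ge32$. By Lemma 3.3, on any set of at most $n/2$ points there vanishes a member of squared norm at least $\frac{a^2d}{48n}\log\frac1\varepsilon\ge\varepsilon$. Thus $N_{\mathcal F,\mu}(\varepsilon)>n/2$.

Let $p=2$. Take $J=\lfloor\frac14\log_2\frac1\varepsilon\rfloor$ disjoint blocks, each of $n=\lfloor10^{-3}\gamma\varepsilon^{-1}\log\frac1\varepsilon\rfloor$ points. For $0\le j<J$ put $t_j=2^{-j-4}$ and $d_j=32\lceil\gamma\rceil4^j$. Then $\gamma/8\le t_j^2d_j\le\gamma/4$, and $n/d_j\ge\varepsilon^{-1/2}$ for small $\varepsilon$. Let $\mathcal F$ consist of the functions whose restriction to each block $j$ is $t_j1_{A_j}$ for some $A_j\in\mathcal A(n,d_j)$. Then
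$$P_t(\mathcal F)\le\sum_{j:\,t_j\ge t}d_j\le\gamma t^{-2}.$$
A support of at most $Jn/4$ points misses at least half of the points in each of at least $J/2$ blocks. In those blocks choose $A_j$ disjoint from the support by Lemma 3.3, and in the others choose $A_j=\emptyset$. The resulting function has squared norm at least
$$\frac1{Jn}\cdot\frac J2\cdot\frac\gamma8\cdot\frac1{48}\log\frac1\varepsilon\ge\varepsilon.$$
Thus $N_{\mathcal F,\mu}(\varepsilon)>Jn/4$. ∎

### 4.2 Consequences for learning

The random scheme needs only $p$, $\gamma$, $\varepsilon$ and access to samples. Confidence $1-\delta$ is obtained by replacing $\gamma$ with $\max\{\gamma,\log\frac1\delta\}$. Any member of the class that solves the resulting $m$ linear equations then approximates the target.

Each of our lower bounds confuses some member of the class with one fixed constant function. The bounds therefore persist if the statistics may depend on the target. They also persist for adaptively chosen functionals: apply them to the functionals chosen when the target is that constant.

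**Remark 1** The main theorem of [12] also gives $Cd/\varepsilon$ statistics for $\{0,1\}$-valued classes of VC dimension $d$. Under Definition 1.1 this case degenerates, since the single functional $\sum_i2^i\delta_{\omega_i}$ determines a binary function on the sample.

**Remark 2** The set in Theorem 3.2 is not asserted to be convex. We do not know the exact order at $p=2$ when the supremum is restricted to convex classes.

## 5 Proofs of the estimates

### 5.1 Comparison of norms

The following lemma extends the $\varepsilon$-net theorem for partial concept classes [3] to functions that are large at some sample points. We bound moments by exchangeability with a ghost sample, a device used for instance in [8].

**Lemma 5.1** *Let $t>0$, $\max\{1,d(t)\}\le d\le n$ and $x\ge0$. For an independent sample of size $n$ from $\mu$, with probability at least $1-2e^{-x}$, every $h\in\mathcal H$ satisfies*
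$$\mu(|h|\ge t)\le30\Big(\mu_n(|h|>t/2)+\frac{d\log(2en/d)+x+1}{n}\Big).$$

**Proof:** Write $D=d\log(2en/d)$, $u(h)=\mu(|h|\ge t)$ and $s(h)=n\mu_n(|h|>t/2)$.

Given a sequence of at most $2n$ points, call a set of indices *realized* if some $h\in\mathcal H$ has $|h|\ge t$ at those indices and $|h|\le t/2$ at all the others. The realized sets form a family of VC dimension at most $d$, so by Sauer's lemma there are at most $e^D$ of them. By exchangeability, for $j,k\le n$, the set of the last $k$ indices of an independent sample of size $j+k$ is realized with probability at most $e^D/\binom{j+k}k$.

Keep each point of our sample independently with probability $1/2$, and append $k$ fresh points. Conditionally on the sample, a fixed $h$ realizes the set of fresh indices with probability $2^{-s(h)}u(h)^k$. Therefore
$$\mathbb E\sup_h2^{-s(h)}u(h)^k\le\frac{e^D}{2^n}\sum_{j=0}^n\frac{\binom nj}{\binom{j+k}k}=\frac{e^D}{2^n\binom{n+k}k}\sum_{j=0}^n\binom{n+k}{j+k}\le e^D\Big(\frac{2k}n\Big)^k.$$

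Let $k_0=\lceil D+x\rceil$. By Markov's inequality, outside an event of probability at most $\sum_{k\ge k_0}e^{D-2k}\le2e^{-x}$, the supremum is at most $(2e^2k/n)^k$ for all $k_0\le k\le n$. Given $h$, take $k=\max\{k_0,s(h)\}$. If $k\le n$, we obtain $u(h)\le4e^2k/n\le30k/n$. If $k>n$, this bound is trivial. ∎

**Proof of Theorem 3.1:** Let $t_i=2^{-i}$, and let $i_0$ be the first index with $t_{i_0}^2\le\varepsilon/4$. Since $|h|\le1$, we have pointwise
$$h^2\le\frac\varepsilon4+4\sum_{i=1}^{i_0}t_i^21_{\{|h|\ge t_i\}},\qquad\sum_{i=1}^{i_0}t_i^21_{\{|h|>t_i/2\}}\le\frac{16}3h^2.$$
Apply Lemma 5.1 at each $t_i$ with $d_i=\Gamma t_i^{-p}$ and $x_i=\gamma+i+1$. If $A_p$ is large, then $d_i\le n$ for $i\le i_0$. The failure probabilities add up to less than $\frac12e^{-\gamma}$. Outside these events,
$$\|h\|^2_{L_2(\mu)}\le640\|h\|^2_{L_2(\mu_n)}+\frac\varepsilon4+\frac{C(\gamma+\Sigma)}n,\qquad\Sigma=\Gamma\sum_{i=1}^{i_0}t_i^{2-p}\log\frac{2en}{d_i}.$$

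For $p<2$ we have $\Sigma\le C_p\gamma\log(2en/\gamma)$. For $p=2$ we have $\Sigma\le C\gamma\log\frac1\varepsilon\,\log(2en/\gamma)$. For $p>2$, summing from the smallest scale upward gives
$$\Sigma\le\Gamma t_{i_0}^{2-p}\sum_{j\ge0}2^{-j(p-2)}\Big(\log\frac{2en}{d_{i_0}}+jp\Big)\le C_p\gamma\varepsilon^{1-p/2}\log\frac{2en\varepsilon^{p/2}}\gamma.$$
In each case $C(\gamma+\Sigma)/n\le C_p\varepsilon\log(eA_p)/A_p$, with $C_p$ independent of $A_p$. This is at most $\varepsilon/4$ once $A_p$ is large. ∎

### 5.2 A set all of whose sections are large

Theorem 3.2 needs two lemmas. The first supplies the finite set used at one scale. It is essential that this set be chosen before the subspace. We write $\operatorname{dist}_\infty$ for distance in the maximum norm.

**Lemma 5.2** *Let $t\ge2$ and $n\ge t^3$. There is a finite set $Z\subset[-2t,2t]^n$, with $0\in Z$ and $\log|Z|\le Cn/t^2$, which has the following property. For every subspace $E$ of codimension at most $n/t^3$, and every $y$ with $\|y\|\le1$ and $\|y\|_\infty\le t/2$, some $z\in Z$ satisfies $\operatorname{dist}_\infty(y-z,E)\le4/t$.*

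**Proof:** Let $\phi(s)=t^{-1}\cos^2(\pi s/2t)1_{[-t,t]}(s)$, and let $\nu$ be the probability measure with density $\Phi(x)=\prod_i\phi(x_i)$. The function $\sqrt\phi$ is absolutely continuous, and its derivative has squared $L_2$ norm $\pi^2/4t^2$. Hence, for $|a|\le t/2$,
$$\int\sqrt{\phi(s)\phi(s+a)}\,ds=1-\frac12\int\Big(\sqrt{\phi(s+a)}-\sqrt{\phi(s)}\Big)^2ds\ge1-\frac{\pi^2a^2}{8t^2}\ge e^{-3a^2/t^2}.$$
For $y$ as in the statement, it follows that
$$\int\sqrt{\Phi(x)\Phi(x+y)}\,dx\ge e^{-3n/t^2}.\tag{5.1}$$

For an affine subspace $V$, put $V^+=\{x:\operatorname{dist}_\infty(x,V)\le1/t\}$. Call $V$ *heavy* if $\nu(V^+)\ge\theta:=e^{-10n/t^2}$.

*Step 1: for each $E$ and $y$, there is a translate $V$ of $E$ such that both $V$ and $V+y$ are heavy.* Give $\mathbb R^n/E$ the quotient of the maximum norm, and let $m\le n/t^3$ be its dimension. Its ball of radius $t$ is covered by at most $(1+2t^2)^m\le e^{2n/t^2}$ balls of radius $1/t$. So $[-t,t]^n$ is covered by that many sets $V^+$, with $V$ a translate of $E$. By (5.1) and the Cauchy–Schwarz inequality, one of them satisfies
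$$\sqrt{\nu(V^+)\,\nu(V^++y)}\ge\int_{V^+}\sqrt{\Phi(x)\Phi(x+y)}\,dx\ge e^{-5n/t^2}.$$
Both measures are at most $1$, so both are at least $\theta$.

*Step 2: a small set $Z_0\subset[-t,t]^n$ comes within $2/t$ of every heavy subspace.* A heavy $V$ can be written as $a+\operatorname{range}P$, where $a\in[-2t,2t]^n$ and $P$ is an orthogonal projection. Regard $(a,P)$ as a point of $[-2t,2t]^{n+n^2}$. Divide this cube into at most $q=(21nt^3)^{2n^2}$ cells of side at most $\beta=1/(5nt^2)$, and select one heavy subspace from each cell that contains one.

With positive probability, $\lceil\theta^{-1}\log(2q)\rceil$ independent points drawn from $\nu$ meet $V^+$ for every selected $V$. Fix such a set $Z_0$. Since $t\le n^{1/3}$,
$$\log|Z_0|\le10n/t^2+C\log n\le Cn/t^2.$$

Let $V'=a'+\operatorname{range}P'$ be heavy, and let $V=a+\operatorname{range}P$ be the subspace selected from its cell. Take $\xi\in Z_0$ and $v\in V$ with $\|\xi-v\|_\infty\le1/t$. Then $\|v-a\|_\infty\le4t$. The point $v'=a'+P'(v-a)\in V'$ satisfies $\|v-v'\|_\infty\le\beta+4tn\beta\le1/t$. Thus $\operatorname{dist}_\infty(\xi,V')\le2/t$.

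Finally, set $Z=Z_0-Z_0$. Given $E$ and $y$, take $V$ from Step 1, and take $\xi,\xi'\in Z_0$ within $2/t$ of $V+y$ and of $V$ respectively. Then $z=\xi-\xi'$ is as required. ∎

The second lemma supplies the spiky vector. Define
$$\|b\|_{2,\infty}^2=\sup_{t>0}\ \frac{t^2}{n}\,|\{i:|b_i|>t\}|.$$
Directly from the definition,
$$\|b\|_{2,\infty}\le\|b\|_\infty,\qquad\Big\|\sum_{l=1}^kb^{(l)}\Big\|_{2,\infty}^2\le k^2\sum_{l=1}^k\|b^{(l)}\|_{2,\infty}^2.\tag{5.2}$$

**Lemma 5.3** *Let $L$ exceed a suitable absolute constant, let $K,R,M$ be as in (3.1), and let $n\ge M^2$. Every subspace $E\subset\mathbb R^n$ of codimension at most $n/K$ contains a vector $b+y$ with*
$$\|b\|_{2,\infty}\le1,\qquad\|b\|_\infty\le M,\qquad\|b\|\ge\frac{\sqrt R}{600}-L,\qquad\|y\|\le L,\qquad\|y\|_\infty\le2^L.$$

**Proof:** Write $E=\ker A^{\mathsf T}$, where $A$ has $\lfloor n/K\rfloor$ columns. Apply Theorem 2.4 with $\alpha=2/K$, and set $T=WQ$ and $G=\{i:W_{ii}=1\}$. Then $|G|\ge n/2$. Since $\sum_jQ_{ij}^2=Q_{ii}$, the squares of the entries in any row or column of $T$ sum to at most $\alpha$. If $x$ is supported on $G$, then $A^{\mathsf T}(x-Tx)=(WA)^{\mathsf T}(x-Qx)=0$, so $x-Tx\in E$.

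Let $x$ be a random vector supported on $G$, with independent coordinates. For $i\in G$ let
$$\Pr(x_i=2^l)=\Pr(x_i=-2^l)=\tfrac12\,4^{-l},\qquad1\le l\le R,$$
and let $x_i=0$ otherwise. For these $i$ we have $\mathbb Ex_i^2=R$, and $\Pr(|x_i|>u)\le\frac43u^{-2}$ for all $u>0$. Put $w=Tx$. Then $\mathbb Ew_j^2\le\alpha R=2L^2$ for every $j$. Write $w=w^\flat+w^\sharp$, where $w^\flat$ retains the coordinates of absolute value at most $3\cdot2^L$.

*Step 1: with probability at least $1-2\cdot10^{-4}$,*
$$\|x\|_{2,\infty}^2\le16,\qquad\|w^\sharp\|_{2,\infty}^2\le180,\qquad\|w\|\le150L.\tag{5.3}$$

For $u>0$ let
$$Y_i(u)=1_{\{|x_i|>u\}}+\sum_j1_{\{|T_{ji}x_i|>u\}}.$$
These variables are independent as $i$ varies. The column bound gives $Y_i(u)\le2\cdot4^R/u^2$ and $\mathbb EY_i(u)\le3/u^2$. By Chebyshev's inequality,
$$\Pr\Big(\sum_iY_i(u)>4n/u^2\Big)\le6\cdot4^R/n.\tag{5.4}$$
The sum vanishes when $u\ge2^R$.

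Let $X(u)$ count the indices $j$ for which $|w_j|>3u$ although $\max_i|T_{ji}x_i|\le u$. We estimate it by the stopping argument of Hoffmann-Jørgensen [9]. For such a $j$, the first partial sum of $\sum_iT_{ji}x_i$ to exceed $u$ in absolute value is at most $2u$ in absolute value. The sum of the remaining terms must then also exceed $u$ in absolute value. By independence and the inequalities of Kolmogorov and Chebyshev, this has probability at most $(2L^2/u^2)^2$. Hence
$$\Pr\big(X(u)>n/u^2\big)\le4L^4/u^2.\tag{5.5}$$

Exclude the events in (5.4) for $u=2^k$ with $0\le k<R$, the events in (5.5) for $u=2^k$ with $k\ge L$, and the event $\|w\|>150L$. For large $L$, their total probability is at most
$$6R4^R/n+6L^44^{-L}+10^{-4}\le2\cdot10^{-4}.$$
Outside these events, at most $4n/u^2$ coordinates of $|x|$ exceed $u$ for each dyadic $u\ge1$. Likewise, at most $5n/u^2$ coordinates of $|w|$ exceed $3u$ for each dyadic $u\ge2^L$. Rounding a general threshold down to one of these gives (5.3). Smaller thresholds cause no difficulty: for $x$ the bound is trivial, and $w^\sharp$ has no nonzero coordinate of absolute value at most $3\cdot2^L$.

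*Step 2: control of the maximum norm.* Since $n$ may be arbitrarily large compared with $M$, a few coordinates of $w$ may exceed $M$. We cancel them by subtracting a second copy with the same rounding, as in the partial colouring method of Beck [2] and Spencer [15].

Let $\Theta_j=\lfloor w_j/M+\frac12\rfloor$. Then $|\Theta_j|\le2|w_j|/M$, so $\mathbb E|\Theta_j|\le\rho:=3L/M$. Compare the law of $\Theta_j$ with the distribution on $\mathbb Z$ proportional to $e^{-\kappa|k|}$, where $\kappa=\rho^{-1/2}$. This bounds its Shannon entropy by
$$\operatorname{Ent}(\Theta_j)\le\kappa\rho+\log\sum_{k\in\mathbb Z}e^{-\kappa|k|}\le\kappa\rho+2/\kappa=3\sqrt\rho.$$
The $x_i$ are independent, so their mutual informations with $\Theta=(\Theta_j)_j$ satisfy $\sum_iI(x_i;\Theta)\le\operatorname{Ent}(\Theta)\le3n\sqrt\rho$. Each $x_i$ is centered and bounded by $2^R$, so Pinsker's inequality gives $\mathbb E\big[\mathbb E(x_i\mid\Theta)^2\big]\le2\cdot4^RI(x_i;\Theta)$. Therefore
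$$\mathbb E\|\mathbb E(x\mid\Theta)\|^2\le6\cdot4^R\sqrt\rho=6\sqrt{3L}\,2^{-R/2}\le1.$$

Let $x'$ be a conditionally independent copy of $x$ given $\Theta$, and put $w'=Tx'$. Then $x'$ has the same law as $x$, and $\|w-w'\|_\infty\le M$. Moreover,
$$\mathbb E\|x-x'\|^2=2\,\mathbb E\|x\|^2-2\,\mathbb E\|\mathbb E(x\mid\Theta)\|^2\ge R-2\ge R/2,$$
$$\mathbb E\|x-x'\|^4\le16\,\mathbb E\|x\|^4\le16(R^2+R4^R/n)\le32R^2.$$
By the Paley–Zygmund inequality, $\|x-x'\|\ge\sqrt R/2$ with probability at least $1/512$. Since $1/512>4\cdot10^{-4}$, there is an outcome for which this holds and both copies satisfy (5.3).

For that outcome, set
$$b=\frac{x-x'-w^\sharp+(w')^\sharp}{300},\qquad y=\frac{(w')^\flat-w^\flat}{300}.$$
Then $300(b+y)=(x-Tx)-(x'-Tx')\in E$. The two bounds on $y$ and the lower bound on $\|b\|$ follow from the construction and (5.3). By (5.2),
$$\|b\|_{2,\infty}^2\le\frac{16\,(2\cdot16+2\cdot180)}{300^2}\le1.$$
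Finally, $300b=(x-x')-(w-w')-300y$, so $\|b\|_\infty\le(2^{R+1}+M+6\cdot2^L)/300\le M$. ∎

**Proof of Theorem 3.2:** For $L<j\le2L$, let $Z_j$ be the set given by Lemma 5.2 with $t=2^j$. The lemma applies because $2^{3j}\le K\le n$. Define
$$B=\{b:\|b\|_{2,\infty}\le3,\ \|b\|_\infty\le M+1\},\qquad H=B+Z_{L+1}+\dots+Z_{2L}.$$
Every element of $\sum_jZ_j$ has maximum norm at most $2^{2L+2}$. Thus $0\in H\subset[-2M,2M]^n$.

To prove the first assertion, fix $t>0$, and fix a representation $b+\sum_jz_j$ of each element of $H$. Call the sum of the $z_j$ with $2^j>t/32$ its *coarse part*. The bounds on $\log|Z_j|$ form a geometric series, so there are at most $e^{Cn/t^2}$ coarse parts. The sum of the other $z_j$ has maximum norm at most $t/8$, and $|b|$ exceeds $t/8$ on at most $k=576n/t^2$ coordinates. Hence two elements with the same coarse part differ by at most $t/2$ outside a set of at most $2k$ coordinates.

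Suppose that $d$ points are $t$-shattered. Two subsets whose witnesses share a coarse part are then at Hamming distance at most $2k$. Consequently
$$2^d\le e^{Cn/t^2}\sum_{i\le2k}\binom di\le e^{Cn/t^2}\,4^k\,(3/2)^d,$$
which gives $d\le C_0n/t^2$.

To prove the second assertion, let $E$ have codimension at most $n/K$, and take $b+y\in E$ from Lemma 5.3. For each of the $L$ indices $j$, Lemma 5.2 applies to $E$ and $y/L$. It gives
$$y/L=z_j+r_j+e_j,\qquad z_j\in Z_j,\quad\|r_j\|_\infty\le4\cdot2^{-j},\quad e_j\in E.$$
The vector $r=\sum_jr_j$ has $\|r\|_\infty\le1$, so $b+r\in B$ by (5.2). Therefore
$$h=(b+r)+\sum_jz_j=(b+y)-\sum_je_j$$
belongs to $H\cap E$. Since $\sqrt R=L2^{3L}$, for large $L$ we have
$$\|h\|\ge\frac{\sqrt R}{600}-L-1-2^{2L+2}\ge\frac{\sqrt R}{1000}.$$
∎

### 5.3 The set system

**Proof of Lemma 3.3:** Put $\rho=n/d$ and $k=\lfloor\frac d{12}\log\rho\rfloor\ge\frac d{24}\log\rho$. Since $d,\rho\ge32$,
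$$4k/n\le\rho^{-1/2},\qquad4^k\le\rho^{d/8},\qquad n^2\le\rho^{d/8}.$$
Let $\mathcal A(n,d)$ consist of $\emptyset$ and of $n4^k$ independent uniformly random $k$-subsets of $[n]$.

A fixed set of at least $n/2$ points contains a given draw with probability at least $4^{-k}$. So the probability that some such set contains no draw is at most $2^ne^{-n}<1/2$.

A given draw meets a fixed $d$-set $\sigma$ in at least $d/2$ points with probability at most $2^d(k/n)^{d/2}\le\rho^{-d/4}$. The expected number of draws that do so is at most $n4^k\rho^{-d/4}\le1/n$. Shattering $\sigma$ requires at least $2^{d-1}$ of them, which by independence has probability at most $n^{-2^{d-1}}$. There are at most $n^d$ choices of $\sigma$, so the probability that some $d$-set is shattered is also less than $1/2$. Hence a family with both required properties exists. ∎
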